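# Matching Tail Bounds for Non-Convex Stochastic Gradient Descent under Every Noise Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to universal constants, the worst-case tail of the averaged squared gradient norm of constant-step stochastic gradient descent (SGD) on smooth non-convex functions. At each iteration, the noise distribution may be chosen adaptively from an arbitrary set. No moment, centering or symmetry condition is imposed, and the objective need not be Lipschitz. The answer depends on two statistics of an i.i.d. noise sample: its sum of squares over the run, and its sum over a window. From it, we derive a two-sided form of the biased-expectation theorem of Scaman and Malherbe. We also show that SGD is robust to a noise class exactly when the class obeys a uniform weak law of large numbers. Finally, we obtain matching upper and lower confidence bounds for Weibull, lognormal-type and polynomial tails.

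## 1 Introduction

The reliability of a single run of SGD depends on the distribution of its gradient noise, which can be far from Gaussian in Deep Learning [3]. Scaman and Malherbe [1] proposed to treat all distributions at once through the *biased expectation* $\mu_s(V)=\frac1s\ln\mathbb E[e^{sV}]$. Let $A_T$ be the squared gradient norm averaged over $T$ iterations. For a $\beta$-smooth objective with initial gap $\Delta$ and a step $\eta\le1/\beta$, their main result [1, Theorem 8] is

$$\mu_s(A_T)\le\frac{2\Delta}{\eta T}+2(1-\beta\eta)m_u+\beta\eta\,\sigma_v^2. \tag{1}$$

Here $u,v$ are multiples of $s/T$. The term $\sigma_v^2$ bounds a biased expectation of the squared noise $\|X_t\|^2$, and $m_u$ bounds a biased mean of $-\langle X_t,\nabla f(x_t)\rangle$.

Eq. (1) does not identify the true behavior of SGD. The term $m_u$ involves the gradient, and for $s>0$ it is already infinite for Gaussian noise on a quadratic. For tails heavier than Gaussian, only $s\le0$ is available, and the resulting bounds on $\mathbb P(A_T>\varepsilon)$ never decay faster than $1/\varepsilon$. Later works obtained better estimates, one noise family at a time.

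We solve the general problem in three steps. First, we characterize the worst-case tail of $A_T$ for every set of noise distributions and at every confidence level (Theorem 6). Second, we replace the right-hand side of Eq. (1) by a quantity that does not involve the gradient, and prove a matching lower bound (Theorem 7). Third, we evaluate the characterization on standard families, which improves the known rates for several of them.

Section 2 presents the probabilistic tools, Section 3 the main result, and Section 4 its applications. The proofs are in the Supplementary Material.

**Related work.** The rate $T^{-1/2}$ in expectation under bounded variance is due to [2]. For sub-Gaussian noise, [4] showed that confidence costs only an additive term $\ln(1/\delta)/T$. For sub-Weibull noise, the bounds of [5, 6] multiply $T^{-1/2}$ by powers of logarithms; they use decreasing steps and a bound on the gradient or the step-scaled gradient. Tong, Ikeda and Kawasumi [7] extended this approach to tails $\exp(-\ln^a z)$, with a multiplicative factor $\exp(2\ln^{1/a}(T/\delta))$.

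The closest result to ours is due to Wu [8]. For centered noise with variance $\sigma^2$ and $p$-th moment $\nu_p^p$, where $p>2$, he proves that with probability $1-\delta$,

$$A_T\le C_p\Big(\frac{\Delta}{\eta T}+\beta\eta\sigma^2+\frac{\sigma^2\ln(6/\delta)}T+\beta\eta\,\nu_p^2\,T^{2/p-1}\delta^{-2/p}\Big)$$

whenever $\beta\eta T\ge1$. He also shows that a polynomial term in $1/\delta$ is necessary, and allows moments that grow with the iterate, which we do not consider.

For moments of order $p\in(1,2]$, convergence of unmodified SGD is established in [9, 10]. In particular, [9] proves the complexity $\varepsilon^{-p/(p-1)}$ for a squared gradient norm $\varepsilon$, and a lower bound containing the factor $\delta^{-1/(p-1)}$. Long-run tails are studied in [11]. Quadratics serve as hard instances for particular noises in [8, 12, 13]. We know of no earlier matching tail bounds valid for arbitrary noise distributions.

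Our proofs borrow several ideas. The descent inequality and the calculus of biased expectations come from [1]. We absorb the cross term into the squared gradient as in [4], and stop a potential combining the objective and past gradients as in [8]. The principle that the tail of an independent sum is governed by its largest term and its truncated moments comes from [14, 15].

**Notations.** All norms are Euclidean. Given a distribution $P$ on $\mathbb R^d$, the vectors $\xi_1,\xi_2,\dots$ are i.i.d. with law $P$, and $S_n=\xi_1+\dots+\xi_n$. The symbols $\lesssim$ and $\asymp$ hide constants whose dependencies are specified in each statement. They never depend on $d,T,\eta$ or $\delta$.

## 2 Noise profiles: turning tail bounds into biased expectations

Let $\phi_s(z)=(e^{sz}-1)/s$ and $\phi_0(z)=z$, so that $\mu_s(V)=\phi_s^{-1}(\mathbb E[\phi_s(V)])$. We use the following rules from [1, Section 2 and Lemma 18].

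- **(R1)** $\mu_s(V)$ is non-decreasing in $s$ and in $V$, is additive over independent variables, and satisfies $\mu_s(aV)=a\mu_{as}(V)$ for $a>0$.
- **(R2)** If $V_t$ is $\mathcal F_{t+1}$-measurable and $\mu_s(V_t\mid\mathcal F_t)\le c$, then $\mu_s(\sum_{t<T}V_t)\le Tc$.
- **(R3)** For $s\ge0$, $\mu_s(U+V)\le\mu_{2s}(U)+\mu_{2s}(V)$. For $s<0$, $\mu_s(U+V)\le\mu_s(U)+\mathbb E[Ve^{sU}]/\mathbb E[e^{sU}]$.
- **(R4)** For $s,\ell>0$, $\mathbb P(V>\mu_s(V)+\ell/s)\le e^{-\ell}$.

The following quantity measures the size of a noise class.

**Definition 1** (Noise profile). *Let $\mathcal P$ be a non-empty set of distributions on $\mathbb R^d$, $T\ge2$ and $\gamma\in[1/T,1]$. For $P\in\mathcal P$, set*

$$Z_0=\gamma\sum_{i=1}^T\|\xi_i\|^2,\qquad Z_n=\frac{\|S_n\|^2}{n}\quad\text{for integers }n\in[1/\gamma,T].$$

*The profile of $\mathcal P$ and its inverse are*

$$H(x)=\sup_{P\in\mathcal P}\max_n\mathbb P(Z_n>x),\qquad R(\delta)=\inf\{x>0:H(x)\le\delta\},$$

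*where the maximum includes $n=0$.*

The variable $Z_0$ is the energy injected by the noise. The other variables detect a push in a consistent direction that lasts at least $1/\gamma$ iterations.

The profile concerns i.i.d. samples only. To pass to adaptive noise, we convert it into a bound on a single draw, using a converse of (R4). The proof is a first-passage argument in the manner of [14].

**Proposition 2** (Converse Chernoff bound). *Let $h>0$, $\ell\ge1$, and let $V_1,\dots,V_n$ be i.i.d. real variables with $V_i\le h$. If $\mathbb P(\max_{k\le n}\sum_{i\le k}V_i>h)\le e^{-\ell}$, then $\mu_{\ell/(4h)}(V_1)\le6h/n$.*

Its hypothesis is checked with a published inequality that requires no symmetry.

**Proposition 3** (Montgomery-Smith [16]; see [17, Theorem 1.1.5]). *For every $P$, $n$ and $z>0$,*

$$\mathbb P\Big(\max_{k\le n}\|S_k\|>30z\Big)\le9\,\mathbb P(\|S_n\|>z).$$

For lower bounds, we need to know that a weighted sum cannot hide the energy of its terms, even when they are not centered.

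**Proposition 4** (Sums control squares). *Let $a_1,\dots,a_m$ be Euclidean vectors with $\|a_i\|\ge a>0$ for $i\le k$, where $1\le k\le m$. If $h>0$ and $\mathbb P(\|\sum_ia_i\otimes\xi_i\|>h)\le\delta$, then*

$$\mathbb P\Big(\sum_{i\le k}\|\xi_i\|^2>\frac{72h^2}{a^2}+\frac{\|S_k\|^2}{k}\Big)\le168\,\delta.$$

## 3 Worst-case analysis of stochastic gradient descent

**Setup.** Fix $\beta,\Delta>0$ and $T\ge2$. The function $f:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient, and the deterministic starting point satisfies $f(x_0)-\inf f\le\Delta$. We study

$$x_{t+1}=x_t-\eta\big(\nabla f(x_t)+X_t\big),\qquad A_T=\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2,$$

with $\gamma=\beta\eta\in[1/T,1]$. Smaller steps are discussed in Remark 8.

**Assumption 5** (Noise class). *For some filtration $(\mathcal F_t)$, each $X_t$ is $\mathcal F_{t+1}$-measurable, and its conditional law given $\mathcal F_t$ belongs to $\mathcal P$ almost surely.*

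The set $\mathcal P$ is unrestricted. It can be a single distribution, a moment or tail class, or a set of Dirac masses describing adversarial errors. Taking suprema over all objectives, starting points and noise processes as above, define the worst-case tail, quantile and biased expectation:

$$\mathcal W(\varepsilon)=\sup\mathbb P(A_T>\varepsilon),\qquad\mathcal Q(\delta)=\inf\{\varepsilon:\mathcal W(\varepsilon)\le\delta\},\qquad\mathcal M(s)=\sup\mu_s(A_T).$$

**Theorem 6** (Main result). *There is a universal constant $C$ such that, for every $\mathcal P$, every $x>0$ and $\varepsilon=\frac{\Delta}{\eta T}+\frac xT$,*

$$\mathcal W(C\varepsilon)\le C\,H(x)\qquad\text{and}\qquad\mathcal W(\varepsilon/C)\ge H(x)/C. \tag{2}$$

*Moreover, for every $\delta\in(0,1/2)$,*

$$\frac1C\Big(\frac{\Delta}{\eta T}+\frac{R(C\delta)}T\Big)\le\mathcal Q(\delta)\le C\Big(\frac{\Delta}{\eta T}+\frac{R(\delta/C)}T\Big). \tag{3}$$

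*The lower bounds hold with i.i.d. noise.*

Noise can therefore slow SGD down only through excess energy or a sustained push. Adapting the noise distribution to the trajectory gains nothing beyond constants. The proof gives $C=2.5\cdot10^6$, which we have not tried to reduce.

We now give the two-sided form of Eq. (1). Let $\sigma_u^2=\sup_{P\in\mathcal P}\mu_u(\|\xi_1\|^2)$ and

$$B_u=\begin{cases}\displaystyle\sup_{P\in\mathcal P}\ \sup_{g\in\mathbb R^d}\big\{\mu_u(2\langle g,\xi_1\rangle)-\|g\|^2\big\},&u\ge0,\\[2ex]\displaystyle\sup_{P\in\mathcal P}\ \Big\|\mathbb E[\xi_1e^{u\|\xi_1\|^2}]\big/\mathbb E[e^{u\|\xi_1\|^2}]\Big\|^2,&u<0.\end{cases}$$

Thus $B_0$ is the largest squared bias, taken to be $+\infty$ if some law is not integrable. Set

$$\Phi(s)=\frac{\Delta}{\eta T}+B_u+\gamma\sigma^2_{\gamma s/T},$$

where $u=s/T$ for $s\ge0$ and $u=\gamma s/T$ for $s<0$.

**Theorem 7** (Biased expectations). *There is a universal $c>0$ such that, for every $\mathcal P$,*

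$$c\,\Phi(cs)\le\mathcal M(s)\le4\Phi(8s)\qquad\text{for }s\ge0,$$

$$c\min\{\Phi(2s),1/|s|\}\le\mathcal M(s)\le4\Phi(2s)\qquad\text{for }s<0.$$

The cap $1/|s|$ is harmless for tail estimates, because the concentration inequality [1, Eq. (4)] is vacuous above it.

**Remark 8** (Smaller steps). If $\gamma<1/T$, then $\mathcal W(\beta\Delta/4)\ge1/2$ for every $\mathcal P$. Since $\|\nabla f(x_0)\|^2\le2\beta\Delta$, such steps improve on the starting point by at most a constant factor in the worst case.

**Remark 9** (Scope). The upper bounds also apply to the best iterate. The lower bounds concern the average and constant steps, the setting of Eq. (1). If one has additional information on the alignment of the noise with the gradient, Eq. (1) can use it, whereas Assumption 5 does not express it.

## 4 Application to specific noise classes

### 4.1 Convergence in probability for arbitrary noise

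We first identify the noise classes to which SGD is robust.

**Theorem 10.** *For every $\mathcal P$, the following are equivalent as $T\to\infty$.*

1. *There are steps $\eta=\eta(T)\in(0,1/\beta]$ for which $\mathcal W(\varepsilon)\to0$ for all $\varepsilon>0$.*
2. *$\sup_{P\in\mathcal P}\mathbb P(\|S_T\|>\varepsilon T)\to0$ for all $\varepsilon>0$.*

For a single law, the second condition holds whenever the law is centered and integrable. It also holds for symmetric laws with $z\,\mathbb P(\|\xi_1\|>z)\to0$, which need not be integrable. It fails for the Cauchy law. Conditions of a similar kind for almost sure convergence of stochastic approximation appear in [20].

### 4.2 Sharp confidence bounds for centered sub-Weibull noise

In the rest of this section, $\ell=\ln(1/\delta)$ and $\delta\le\delta_0$ for a universal $\delta_0>0$.

**Assumption 11** (Tail class). *For an increasing bijection $J$ of $[0,\infty)$, the set $\mathcal P$ consists of all centered laws with $\mathbb P(\|\xi_1\|>z)\le e^{1-J(z)}$ for all $z\ge0$.*

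**Theorem 12.** *Under Assumption 11 with $J(z)=(z/\sigma)^\alpha$ and $\alpha\in(0,2]$,*

$$\mathcal Q(\delta)\asymp\frac{\Delta}{\eta T}+\gamma\sigma^2+\frac{\sigma^2}{T}\Big(\ell+\gamma^{\min\{1,\,2/\alpha-1\}}\,\ell^{2/\alpha}\Big),$$

*with constants depending only on $\alpha$.*

The exponent of $\gamma$ changes at $\alpha=1$. Below this value, the last term comes from a single large draw. Above it, the term comes from about $1/\gamma$ aligned draws.

For $\beta\Delta=\sigma=1$ and the best step, a small precision $\varepsilon$ is reached after $O(\varepsilon^{-2}+\varepsilon^{-1}\ell^{\max\{1,1/\alpha\}})$ iterations. The confidence level therefore does not multiply the leading term, in contrast with [5, 6], and no gradient bound is needed. For $\alpha=2$, this upper bound is that of [4].

### 4.3 Sharp confidence bounds for centered heavy-tailed noise

One formula covers regular heavy tails with finite or infinite variance.

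**Assumption 13.** *The function $J$ is concave, and for some $\kappa$ we have $\int_z^\infty e^{-J(y)}dy\le\kappa ze^{-J(z)}$ whenever $J(z)\ge1$.*

**Theorem 14.** *Under Assumptions 11 and 13, let $M=J^{-1}(\ln(T/\delta))$ and $v=\int_0^{M/\ell}2ze^{-J(z)}dz$. Then, with constants depending only on $\kappa$,*

$$\mathcal Q(\delta)\asymp\frac{\Delta}{\eta T}+\Big(\gamma+\frac\ell T\Big)v+\frac{\gamma M^2}T.$$

**Table 1.** Order of $\min_\gamma\mathcal Q(\delta)$ for $\beta\Delta=1$, valid whenever the entry is at most $1$. Constants depend only on $J$.

| Tail | $J(z)$ | Rate with the best step |
|---|---|---|
| Weibull, $0<\alpha\le2$ | $z^\alpha$ | $T^{-1/2}+\ell^{\max\{1,1/\alpha\}}/T$ |
| Lognormal type, $a>1$ | $\ln^a(e^{a-1}+z)-(a-1)^a$ | $T^{-1/2}+\exp(\ln^{1/a}(T/\delta))/T$ |
| Polynomial, $b>2$ | $b\ln(1+z)$ | $T^{-1/2}+(T/\delta)^{1/b}/T$ |
| Polynomial, $b=2$ | $2\ln(1+z)$ | $\sqrt{(\ln T+1/\delta)/T}$ |
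| Polynomial, $1<b<2$ | $b\ln(1+z)$ | $(T/\delta)^{1/b}/T$ |

The second row removes the tail factor of [7] from the leading term and dispenses with its gradient condition. The third and fifth rows have the exponents found in [8] and [9] under moment assumptions. Here they are two-sided, and the $b$-th moment may be infinite.

By [1, Proposition 16], the last row covers, after rescaling, the noise of [1, Theorem 17] for $b<2$. It replaces the factor $\delta^{-(2+b)/(2b)}$ there by the optimal $\delta^{-1/b}$, with neither symmetry nor a Lipschitz objective.

## 5 Conclusion

For every noise class, the worst-case tail of constant-step SGD is equivalent to the tails of elementary i.i.d. sums. This gives a sharp version of the biased-expectation analysis and reduces any further noise class to a computation on such sums. We leave the corresponding characterization for general step-size schedules to future work.

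## References

[1] K. Scaman, C. Malherbe. Robustness analysis of non-convex stochastic gradient descent using biased expectations. NeurIPS, 2020.

[2] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[3] U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. ICML, 2019.

[4] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, H. Nguyen. High probability convergence of stochastic gradient methods. ICML, 2023.

[5] L. Madden, E. Dall'Anese, S. Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. JMLR, 2024.

[6] S. Li, Y. Liu. High probability guarantees for nonconvex stochastic gradient descent with heavy tails. ICML, 2022.

[7] Q. Tong, M. Ikeda, R. Kawasumi. High-probability guarantees for SGD under β-heavy-tailed gradient noise. arXiv:2609.32195, 2026.

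[8] W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

[9] I. Fatkhullin, F. Hübler, G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, version of September 2026.

[10] Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.

[11] A. Armacki, D. Bajović, D. Jakovetić, S. Kar, A. H. Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657, 2026.

[12] A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. ICML, 2023.

[13] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise: theory and applications to differential privacy. NeurIPS, 2023.

[14] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. Studia Math., 1974.

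[15] P. Hitczenko, S. Montgomery-Smith. Measuring the magnitude of sums of independent random variables. Ann. Probab., 2001.

[16] S. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. Probab. Math. Statist., 1993.

[17] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] I.-J. Wang, E. Chong, S. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. Adv. Appl. Probab., 1996.

# Supplementary Material

Throughout, $r=1-\gamma$, $g_t=\nabla f(x_t)$, and $\epsilon_i$ are independent uniform signs. We use the Paley–Zygmund inequality in the form $\mathbb P(V\ge\mathbb EV/2)\ge(\mathbb EV)^2/(4\mathbb EV^2)$ for $V\ge0$.

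### Proof of Proposition 2

Let $V^*=\max_{k\le n}\sum_{i\le k}V_i$. We claim that $\mathbb P(V^*>2jh)\le e^{-j\ell}$ for $j\ge1$. The case $j=1$ follows from the hypothesis.

When the partial sums first exceed $2jh$, they are at most $2jh+h$. To exceed $2(j+1)h$, the remaining increments must therefore have a partial sum above $h$. Conditionally on the past, this has probability at most $e^{-\ell}$, which proves the claim by induction.

Splitting according to the value of $V^*$ gives

$$\mathbb E\exp\Big(\frac{\ell}{4h}\sum_{i\le n}V_i\Big)\le\sum_{j\ge0}e^{(j+1)\ell/2}e^{-j\ell}=\frac{e^{\ell/2}}{1-e^{-\ell/2}}\le e^{3\ell/2}.$$

Hence $n\mu_{\ell/(4h)}(V_1)\le6h$. ∎

### Proof of Proposition 4

We may assume $\delta\le1/48$. Let $\xi'$ be an independent copy of $\xi$, and set $\zeta_i=\xi_i-\xi_i'$ and $u^2=8h^2/a^2$. By symmetry of the $\zeta_i$, the variable $G=\|\sum_i\epsilon_ia_i\otimes\zeta_i\|^2$ satisfies $\mathbb P(G>4h^2)\le2\delta$.

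Given $\zeta$, the mean of $G$ is $\Sigma=\sum_i\|a_i\|^2\|\zeta_i\|^2$. Expanding the square shows that its second moment is at most $3\Sigma^2$. Thus $G\ge\Sigma/2$ with conditional probability at least $1/12$, and

$$\mathbb P\Big(\sum_{i\le k}\|\zeta_i\|^2>u^2\Big)\le24\delta\le\frac12. \tag{4}$$

It follows that $(\mathbb Ee^{-\|\zeta_1\|^2/u^2})^k\ge1/(2e)$. Conditioning on $\xi_1'$ produces a point $y_0$ with $(\mathbb Ee^{-\|\xi_1-y_0\|^2/u^2})^k\ge1/(2e)$. Consequently, the seminorm $\rho(\xi)=\min_y(\sum_{i\le k}\|\xi_i-y\|^2)^{1/2}$ satisfies

$$\mathbb P(\rho(\xi)\le2u)\ge\frac1{2e}-e^{-4}\ge\frac17.$$

If $\rho(\xi)>3u$ and $\rho(\xi')\le2u$, then $\rho(\zeta)>u$. Independence and Eq. (4) give $\mathbb P(\rho(\xi)>3u)\le168\delta$. We conclude with the identity $\sum_{i\le k}\|\xi_i\|^2=\rho(\xi)^2+\|S_k\|^2/k$. ∎

### Proof of Theorem 6: upper bound

Define

$$U_t=\frac2\eta\big(f(x_t)-\inf f\big)+\frac12\sum_{k<t}\|g_k\|^2,\qquad D(g,y)=-2r\langle g,y\rangle-\frac12\|g\|^2+\gamma\|y\|^2.$$

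Smoothness gives

$$\frac2\eta\big(f(x_{t+1})-f(x_t)\big)\le-(2-\gamma)\|g_t\|^2-2r\langle g_t,X_t\rangle+\gamma\|X_t\|^2$$

and $\|g_t\|^2\le2\beta(f(x_t)-\inf f)$. Therefore

$$U_{t+1}-U_t\le D(g_t,X_t),\qquad\|g_t\|^2\le\gamma U_t,\qquad TA_T\le2U_T. \tag{5}$$

Let $K=1100^2$. We prove that if $x\ge\Delta/\eta$, $\delta>0$ and $H(x)\le\delta$, then

$$\mathbb P(TA_T>2Kx)\le28\delta. \tag{6}$$

Since $H$ is non-increasing, applying this at $x+\Delta/\eta$ proves the first half of Eq. (2).

We may assume $10\delta\le1/e$, as Eq. (6) is otherwise trivial. Define $\ell\ge1$ by $e^{-\ell}=10\delta$. Set $M=\sqrt{x/\gamma}$ and $\bar y=y\mathbf 1_{\{\|y\|\le M\}}$.

*Step 1: bounds on one draw.* Fix $P\in\mathcal P$. We have $\mathbb P(\max_{i\le T}\|\xi_i\|>M)\le\mathbb P(Z_0>x)\le\delta$, and hence

$$T\,\mathbb P(\|\xi_1\|>M)\le-\ln(1-\delta)\le2\delta. \tag{7}$$

Proposition 2 with $V_i=\gamma\|\bar\xi_i\|^2$ and $h=x$ gives

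$$\mu_{\ell/(4x)}(\gamma\|\bar\xi_1\|^2)\le6x/T. \tag{8}$$

Next, take a unit vector $w$, an integer $n\in[1/\gamma,T]$, and $h=30\sqrt{nx}\ge M$. By Proposition 3, the first $n$ partial sums of $\langle w,\bar\xi_i\rangle$ all stay at most $h$, except with probability $\delta+9\delta=e^{-\ell}$. Proposition 2 gives

$$\mu_\theta(\langle w,\bar\xi_1\rangle)\le180\sqrt{x/n}\qquad\text{for }\theta\le\frac{\ell}{120\sqrt{nx}}. \tag{9}$$

*Step 2: matching the window to the gradient.* Let $\lambda=\ell/(960\sqrt K\,x)$. For $0<\|g\|^2\le K\gamma x$, choose

$$n=\min\Big\{T,\Big\lceil\frac1\gamma+\frac{720^2x}{\|g\|^2}\Big\rceil\Big\}\in[1/\gamma,T].$$

Then $n\|g\|^2\le2Kx+720^2x\le4Kx$, so $4\lambda\|g\|\le\ell/(120\sqrt{nx})$. By (R1) and Eq. (9),

$$\mu_{2\lambda}(-2r\langle g,\bar\xi_1\rangle)\le360\|g\|\sqrt{\frac xn}\le\frac{\|g\|^2}4+\frac{360^2x}n\le\frac{\|g\|^2}2+\frac{360^2x}T.$$

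The last inequality holds because either $n=T$ or $n\ge720^2x/\|g\|^2$. The resulting bound is also true for $g=0$. Combining it with Eq. (8) through (R3), we obtain

$$\mu_\lambda(D(g,\bar\xi_1))\le(360^2+6)\,x/T\qquad\text{for all }P\in\mathcal P,\ \|g\|^2\le K\gamma x. \tag{10}$$

*Step 3: stopping.* Let $\tau$ be the first $t\le T$ with $U_t>Kx$, or $T$ if there is none. On the $\mathcal F_t$-measurable event $\{t<\tau\}$, Eq. (5) gives $\|g_t\|^2\le K\gamma x$. Thus Eq. (10) applies to the conditional law of $X_t$. By (R2) and (R4), with probability at least $1-10\delta$,

$$\sum_{t<T}D(g_t,\bar X_t)\mathbf 1_{\{t<\tau\}}\le\big(360^2+6+960\sqrt K\big)x.$$

By Eq. (7), $X_t=\bar X_t$ for all $t<T$ with probability at least $1-2\delta$. On both events, Eq. (5) and $U_0\le2x$ yield

$$U_\tau\le\big(8+360^2+960\cdot1100\big)x<Kx.$$

This forces $\tau=T$ and $TA_T\le2Kx$, proving Eq. (6). ∎

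### Proof of Theorem 6: lower bound, and Remark 8

Fix $P\in\mathcal P$ and take $X_t=\xi_{t+1}$. Define $Y_0=0$, $Y_t=rY_{t-1}+\gamma\xi_t$, and $N=(\sum_{t<T}\|Y_t\|^2)^{1/2}$. Let $k=\lfloor T/2\rfloor$, so that $T\le3k$. Since $\gamma T\ge1$, for $t\le k$ we have

$$\sum_{j<T-t}r^{2j}=\frac{1-r^{2(T-t)}}{\gamma(2-\gamma)}\ge\frac{1-e^{-1}}{2\gamma}\ge\frac1{4\gamma}. \tag{11}$$

Fix $h>0$ and put $\delta=\mathbb P(N>h)$. Assume first that $\delta\le1/2$.

*Step 1: large values of $Y$ persist.* We follow Ottaviani's argument. Suppose $t\le k$ is the first index with $\|Y_t\|>4\sqrt\gamma\,h$. Then $Y_{t+j}=r^jY_t+Y_j'$, where $Y'$ is a copy of $Y$ independent of $\xi_1,\dots,\xi_t$. Let $N'$ be the corresponding copy of $N$.

The triangle inequality and Eq. (11) give $N>2h-N'$. Hence $N>h$ with conditional probability at least $1-\delta$. Summing over $t$, we obtain

$$\mathbb P\Big(\max_{t\le k}\|Y_t\|>4\sqrt\gamma\,h\Big)\le\frac{\delta}{1-\delta}\le2\delta.$$

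*Step 2: window sums.* Summing the recursion gives $S_j=Y_j/\gamma+\sum_{t<j}Y_t$. Thus, with probability at least $1-3\delta$,

$$\|S_j\|\le\big(4/\sqrt\gamma+\sqrt j\big)h\qquad\text{for all }j\le k. \tag{12}$$

For $n\in[1/\gamma,T]$, split $S_n$ into at most three blocks of length at most $\min\{k,n\}$. Eq. (12), applied to each block, gives $\mathbb P(Z_n>225h^2)\le9\delta$.

*Step 3: energy.* We have $N=\|\sum_ia_i\otimes\xi_i\|$, where $(a_i)_t=\gamma r^{t-i}$ for $i\le t<T$ and the other entries vanish. By Eq. (11), $\|a_i\|^2\ge\gamma/4$ for $i\le k$. Moreover, Eq. (12) implies $\gamma\|S_k\|^2/k\le25h^2$. Proposition 4 then yields

$$\mathbb P\Big(\gamma\sum_{i\le k}\|\xi_i\|^2>313h^2\Big)\le171\delta.$$

Using three blocks gives $\mathbb P(Z_0>939h^2)\le513\delta$.

The conclusions of Steps 2 and 3 are trivial when $\delta>1/2$. With $c_1=10^3$, we have therefore shown that for every index $n$ and every $x>0$,

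$$\mathbb P(Z_n>x)\le c_1\,\mathbb P(c_1N^2>x). \tag{13}$$

*Step 4: the instance.* Take $f(y)=\frac\beta2\|y\|^2$ and the two starting points $\pm z$, where $f(z)=\Delta$. Their gradients are $g_t^\pm=\pm r^t\beta z-Y_t$. By the parallelogram identity and Eq. (11),

$$\frac{TA_T^++TA_T^-}2=2\beta\Delta\sum_{t<T}r^{2t}+N^2\ge\frac\Delta{2\eta}+N^2. \tag{14}$$

For one of the two signs, it follows that

$$\mathbb P\Big(TA_T>\frac\Delta{2\eta}+\frac x{c_1}\Big)\ge\frac12\mathbb P(c_1N^2>x)\ge\frac{\mathbb P(Z_n>x)}{2c_1}.$$

Taking the supremum over $P$ and $n$ completes Eq. (2).

Eq. (3) follows by letting $x$ decrease to $R(\delta/C)$ in the upper bound and increase to $R(C\delta)$ in the lower bound. If $R(C\delta)=0$, we use instead that one sign has $\mathbb P(TA_T\ge\Delta/(2\eta))\ge1/2$.

Finally, if $\gamma<1/T$, then $r^{2t}\ge e^{-2}$ for $t<T$. The equality in Eq. (14) gives $\max_\pm A_T^\pm>\beta\Delta/4$, which proves Remark 8. ∎

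### Proof of Theorem 7

*Upper bounds.* Let $\lambda=2s/T$. By Eq. (5) and (R2),

$$\mu_s(A_T)\le\frac{4\Delta}{\eta T}+2\sup_{P,g}\mu_\lambda(D(g,\xi_1)).$$

For $s\ge0$, put $g'=-rg/2$. Then $D(g,y)\le2(2\langle g',y\rangle-\|g'\|^2)+\gamma\|y\|^2$, so (R3) bounds the supremum by $2B_{4\lambda}+\gamma\sigma^2_{2\gamma\lambda}$. For $s<0$, (R3) gives

$$\mu_\lambda(D(g,\xi_1))\le\gamma\sigma^2_{\gamma\lambda}+2\|g\|\sqrt{B_{\gamma\lambda}}-\tfrac12\|g\|^2\le\gamma\sigma^2_{\gamma\lambda}+2B_{\gamma\lambda}.$$

Both upper bounds follow.

*Lower bound for $s\ge0$.* Fix $P$ and let $\lambda=s/(c_1^2T)$. The function $\phi_\lambda$ is increasing, convex and zero at the origin. Integrating Eq. (13) gives

$$\mathbb E\phi_\lambda(Z_n)\le c_1\mathbb E\phi_\lambda(c_1N^2)\le\mathbb E\phi_\lambda(c_1^2N^2).$$

Together with Eq. (14) and the convexity of $\phi_{s/T}$, this yields

$$T\mathcal M(s)\ge\frac\Delta{2\eta}+\mu_{s/T}(N^2)\ge\frac\Delta{2\eta}+\frac{\mu_\lambda(Z_n)}{c_1^2}.$$

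Now $\mu_\lambda(Z_0)=T\gamma\mu_{\gamma\lambda}(\|\xi_1\|^2)$. Also, $Z_T\ge2\langle g,S_T\rangle-T\|g\|^2$ for every $g$, so $\mu_\lambda(Z_T)\ge T(\mu_\lambda(2\langle g,\xi_1\rangle)-\|g\|^2)$. Taking suprema gives $\mathcal M(s)\ge\Phi(s/c_1^2)/(2c_1^2)$. This suffices because $\Phi$ is non-decreasing on $[0,\infty)$.

*Lower bound for $s<0$.* Let $\lambda=2s/T$, $y=1/|\lambda|$ and $\psi(z)=\min\{z,y\}$. On $[0,\infty)$ we have $\psi/2\le\phi_\lambda\le\psi$. In particular, $\mu_\lambda(V)\ge\mathbb E\phi_\lambda(V)\ge\mathbb E\psi(V)/2$ for $V\ge0$.

Fix $P$ and put $w=\max\{\mathbb E\psi(Z_0),\mathbb E\psi(Z_T)\}$. Since $\mu_s\ge\mu_{2s}$, Eqs. (13) and (14) give

$$T\mathcal M(s)\ge\tfrac14\,\mathbb E\psi\Big(\frac\Delta{2\eta}+N^2\Big)\ge\tfrac14\max\Big\{\psi\Big(\frac\Delta{2\eta}\Big),\frac w{c_1^2}\Big\}.$$

If $w\ge y/100$ for some $P$, then $\mathcal M(s)\gtrsim1/|s|$ and we are done. Otherwise, it suffices to show that for each $P$, both noise terms of $\Phi(2s)$ are $O(w/T)$.

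For the variance term,

$$T\gamma\mu_{\gamma\lambda}(\|\xi_1\|^2)=\mu_\lambda(Z_0)\le-y\ln(1-w/y)\le2w.$$

For the mean term, set $M^2=y/\gamma$, $\bar\xi_i=\xi_i\mathbf 1_{\{\|\xi_i\|\le M\}}$ and $q=\mathbb E\min\{\|\xi_1\|^2,M^2\}$. The previous display implies

$$q\le\frac{4w}{\gamma T}\le4w,\qquad\frac{Tq}{M^2}\le\frac1{25},\qquad\mathbb Ee^{-\|\xi_1\|^2/M^2}\ge\frac12.$$

By Markov's inequality, the events

$$\max_{i\le T}\|\xi_i\|>M,\qquad\Big\|\sum_{i\le T}(\bar\xi_i-\mathbb E\bar\xi_i)\Big\|>2\sqrt{Tq},\qquad Z_T>4w$$

have probabilities at most $1/25$, $1/4$ and $1/4$. Some outcome avoids all three, and so $\|\mathbb E\bar\xi_1\|\le6\sqrt{w/T}$.

Finally, $\|\xi_1e^{-\|\xi_1\|^2/M^2}-\bar\xi_1\|\le\min\{\|\xi_1\|^2,M^2\}/M$. The vector defining $B_{\gamma\lambda}$ therefore has norm at most $2(\|\mathbb E\bar\xi_1\|+q/M)\le13\sqrt{w/T}$. ∎

### Proof of Theorem 10

Assume the first condition. By Remark 8, $\gamma\ge1/T$ for large $T$. Eq. (2) with $x=\varepsilon^2T$ gives

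$$\sup_P\mathbb P(\|S_T\|>\varepsilon T)\le H(\varepsilon^2T)\le C\,\mathcal W(\varepsilon^2/C)\to0.$$

Conversely, assume the second condition. Choose $\varepsilon_T\in[1/T,1]$ tending to $0$ slowly enough that $\delta_T=\sup_P\mathbb P(\|S_T\|>\varepsilon_TT)\to0$, and take $\gamma=1/(\varepsilon_TT)$.

For $n\ge1/\gamma$, Proposition 3 gives $\mathbb P(Z_n>900\varepsilon_TT)\le9\delta_T$. Proposition 4 with $a_i=1$ and $k=m=T$ gives $\mathbb P(Z_0>73\varepsilon_TT)\le169\delta_T$. By Eq. (2),

$$\mathcal W\big(C(\beta\Delta+900)\varepsilon_T\big)\le169\,C\delta_T\to0.\qquad∎$$

### Proofs of Theorems 12 and 14

We use Pinelis' inequality [18, Theorem 3.1]: for i.i.d. centered Euclidean vectors $V_i$ and $\theta,z>0$,

$$\mathbb P\Big(\Big\|\sum_{i\le n}V_i\Big\|\ge z\Big)\le2e^{-\theta z}\Big(\mathbb E\big[e^{\theta\|V_1\|}-\theta\|V_1\|\big]\Big)^n. \tag{15}$$

We also use the contraction principle [19, Theorem 4.4]: for real $y_i$, $|b_i|\le1$ and $z>0$,

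$$\mathbb P\Big(\Big|\sum_ib_i\epsilon_iy_i\Big|\ge z\Big)\le2\,\mathbb P\Big(\Big|\sum_i\epsilon_iy_i\Big|\ge z\Big).$$

**Lemma 15.** *Let $V_1,\dots,V_T$ be i.i.d. symmetric real variables, $\tau>0$ and $v=\mathbb E\min\{V_1^2,\tau^2\}$.*

1. *If $Tv\ge\tau^2/2$, then $\mathbb P(\sum_iV_i^2\ge Tv/2)\ge1/12$.*
2. *If $1\le\ell\le Tv/\tau^2$, then $\mathbb P((\sum_iV_i)^2\ge\ell Tv/24)\ge e^{-\ell}/80$.*

*Proof.* The sum $\sum_i\min\{V_i^2,\tau^2\}$ has mean $Tv$ and second moment at most $(Tv)^2+\tau^2Tv$. Paley–Zygmund gives the first claim.

For the second, clip each $V_i$ to $[-\tau,\tau]$. Since $j=\lceil\ell/6\rceil\le\ell\le T$, we can split the indices into $j$ blocks of length at least $T/(2j)$. A block of length $m$ has $mv\ge\tau^2/2$. Its sum is symmetric, with variance $mv$ and fourth moment at most $3(mv)^2+\tau^2mv\le5(mv)^2$. It is therefore at least $\sqrt{mv/2}$ with probability at least $1/40$.

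This happens in every block with probability at least $40^{-j}\ge e^{-\ell}/40$. The total is then at least $\sqrt{jTv}/2\ge\sqrt{\ell Tv/24}$. The contraction principle, applied given $(|V_i|)_i$, removes the clipping. ∎

In each theorem, write the claimed bound as $\Delta/(\eta T)+\Psi(\delta)/T$. We show that for $\ell\ge3$,

$$R(5\delta)\lesssim\Psi(\delta)\lesssim R(\delta/100). \tag{16}$$

Eq. (3) then gives the result, provided $\Psi$ changes by a bounded factor when $\delta$ is multiplied by a constant.

This stability is clear in Theorem 12. In Theorem 14, for $z'\ge z$ with $J(z)\ge1$, Assumption 13 gives $(z'-z)e^{-J(z')}\le\kappa ze^{-J(z)}$. Thus $M$ changes by a bounded factor, and so does $M/\ell$. The same holds for $v=\mathbb E\min\{\zeta,M/\ell\}^2$, where $\mathbb P(\zeta>z)=e^{-J(z)}$.

For the upper bounds in Eq. (16), put $\hat\xi_i=\xi_i\min\{1,M/\|\xi_i\|\}$ with $M=J^{-1}(\ln(T/\delta))$. Then $\hat\xi_i=\xi_i$ for all $i\le T$, except with probability $e\delta$. For the lower bounds, take $\xi_1$ to be a fixed unit vector times $\epsilon_1\zeta$, with $\epsilon_1$ and $\zeta$ independent. This law belongs to $\mathcal P$.

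**Theorem 14, upper bound.** Let $\tau=M/\ell$, $\theta_0=1/(6\tau)$ and $\nu=\mathbb E[\|\hat\xi_1\|^2e^{2\theta_0\|\hat\xi_1\|}]$. Integrating the tail and using $1+\theta_0z\le e^{\theta_0z}$ gives

$$\nu\le e\int_0^M2z\,e^{z/(2\tau)-J(z)}dz.$$

The integral over $[0,\tau]$ is at most $\sqrt e\,v$. On $[\tau,M]$, the convex function $z/\tau-J(z)$ is maximal at an endpoint, so

$$e^{z/\tau-J(z)}\le\max\{e^{1-J(\tau)},1/T\}\le ev/\tau^2+1/T.$$

Since $\int_0^\infty2ze^{-z/(2\tau)}dz=8\tau^2$, we obtain $\nu\lesssim\bar\nu:=v+\tau^2/T$.

For the energy, take $\lambda=2\theta_0/M$. Then $\mathbb Ee^{\lambda\|\hat\xi_1\|^2}\le1+\lambda\nu$. By (R4), $\sum_{i\le T}\|\hat\xi_i\|^2\le T\nu+3M^2$ except with probability $\delta$. Hence $Z_0\lesssim\Psi$ except with probability $(1+e)\delta$.

For the windows, let $V_i=\hat\xi_i-\mathbb E\hat\xi_i$. Convexity of $z^2e^{\theta_0z}$ and Jensen's inequality give $\mathbb E[\|V_1\|^2e^{\theta_0\|V_1\|}]\le4\nu$. For $\theta\le\theta_0$, the expectation in Eq. (15) is thus at most $e^{2\theta^2\nu}$. Choosing $\theta=\min\{\theta_0,\sqrt{\ell/(n\bar\nu)}\}$ gives $\|\sum_{i\le n}V_i\|\lesssim\sqrt{n\bar\nu\ell}+M$ except with probability $2\delta$.

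Centering and Assumption 13 give $\|\mathbb E\hat\xi_1\|\le e\int_M^\infty e^{-J}\le e\kappa M/T$. Therefore, except with probability $5\delta$,

$$Z_n\lesssim\bar\nu\ell+M^2/n+M^2/T\lesssim v\ell+\gamma M^2.$$

**Theorem 14, lower bound.** Consider the largest of $\gamma M^2$, $\gamma Tv$ and $v\ell$.

- If it is $\gamma M^2$, use $\mathbb P(Z_0>\gamma M^2)\ge1-(1-\delta/T)^T\ge\delta/2$.
- If it is $\gamma Tv$, then $Tv\ge M^2\ge\tau^2$, and Lemma 15(1) applies to $Z_0$.
- If it is $v\ell$, then $v\ell\ge M^2/T=\tau^2\ell^2/T$, and Lemma 15(2) applies to $Z_T$.

In each case, some $Z_n$ is at least a constant times $\Psi$ with probability at least $\delta/80$. This proves Eq. (16). ∎

**Theorem 12.** By scaling the profile, assume $\sigma=1$.

For concave $J$, Assumption 13 holds whenever $\liminf_{z\to\infty}zJ'(z)>1$. Indeed, for some $b>1$ and all large $z$, we then have $e^{-J(y)}\le e^{-J(z)}(z/y)^b$ for $y\ge z$. Continuity handles the remaining compact range of $z$.

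Theorem 14 therefore covers $\alpha\le1$. In that case $v\asymp1$ and $T+M^2\asymp T+\ell^{2/\alpha}$, which gives the claim.

Now let $\alpha\in(1,2]$ and $\alpha'=\alpha/(\alpha-1)$. For $V_i=\xi_i$, the logarithm of the expectation in Eq. (15) is $O(\max\{\theta^2,\theta^{\alpha'}\})$. This follows from Taylor's formula for $\theta\le1$, and from Young's inequality $\theta z\le z^\alpha/2+O(\theta^{\alpha'})$ for $\theta\ge1$. Choose $\theta$ with $\max\{\theta^2,\theta^{\alpha'}\}=\ell/n$. Except with probability $2\delta$,

$$Z_n\lesssim\ell+n^{1-2/\alpha}\ell^{2/\alpha}\le\ell+\gamma^{2/\alpha-1}\ell^{2/\alpha}.$$

With $\lambda=M^{\alpha-2}/2$, we have $\lambda\|\hat\xi_1\|^2\le\|\xi_1\|^\alpha/2$, so $\mathbb Ee^{\lambda\|\hat\xi_1\|^2}\le1+O(\lambda)$. By (R4), except with probability $(1+e)\delta$,

$$Z_0\lesssim\gamma(T+M^2)\lesssim\gamma(T+\ell^{2/\alpha}).$$

Since $\gamma\le\gamma^{2/\alpha-1}$, this proves the upper bound in Eq. (16).

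For the lower bound, use Lemma 15 with $\tau=1$, for which $v\in[1/e,1]$. Its first part gives the term $\gamma T$. The two other terms are $\ell$ and $\ell(\gamma\ell)^{2/\alpha-1}$.

- If $\gamma\ell\le1$, the first dominates and $\ell\le T$. Lemma 15(2), applied with $v\ell$ in place of $\ell$, gives $Z_T\gtrsim\ell$ with probability at least $\delta/80$.
- If $\gamma\ell>1$, take $n=\lceil1/\gamma\rceil\le\ell+1$. The first $n$ draws all exceed $(\ell/(4n))^{1/\alpha}$ in the positive direction with probability $2^{-n}e^{-\ell/4}\ge\delta/2$. On this event, $Z_n\gtrsim\gamma^{2/\alpha-1}\ell^{2/\alpha}$. ∎

### Derivation of Table 1

For $\alpha\in(1,2]$, take $\gamma=\min\{T^{-1/2},1/\ell\}$ in Theorem 12. No step does better, because $1/(\gamma T)+\gamma\ge2T^{-1/2}$ and the term $\ell/T$ is always present.

In all other cases, $J$ is concave and $\liminf zJ'(z)>1$, so Theorem 14 applies. We have $v\ell\le2M\int_0^\infty e^{-J}\lesssim M$. Minimizing over $\gamma$ therefore gives the order $(\sqrt{Tv}+M)/T$, attained at $\gamma\asymp(Tv+M^2)^{-1/2}$. This step lies in $[1/T,1]$, up to a constant factor, when the table entry is at most $1$.

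Concavity gives $M/\ell\ge J^{-1}(1)$, so $v\asymp1$ in the first three rows. For $b=2$, $v\asymp\ln(T/\delta)$. For $b<2$, $Tv\lesssim TM^{2-b}\lesssim M^2$. Substituting $M=J^{-1}(\ln(T/\delta))$ gives the entries. ∎
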